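\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bD}{\mathbf{D}}

\begin{document}

\title{\textbf{Amortization equals regularization for point-to-point channels and all additive strong entanglement monotones}}
\author{Claude}
\date{Autonomous unpublished manuscript}
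\maketitle

\begin{abstract}
The entanglement that a quantum channel generates over many uses can be quantified by amortization, which allows the sender and receiver to share an arbitrary initial state, or by regularization, which allows only parallel uses. We prove that the two agree for every finite-dimensional point-to-point channel and every entanglement measure that is additive and does not increase on average under local operations and classical communication (LOCC). No continuity, convexity, or formula for the measure is needed. Our main technical result is an exact simulation. From $n+o(n)$ copies of a state and $n+o(n)$ channel uses made in advance, one-way LOCC produces $n$ perfect copies of the channel's output on that state, with heralded success probability tending to one. Only the reduced state of the channel input has to be known. Consequently, many repetitions of a fixed adaptive protocol can be parallelized exactly, with vanishing failure probability and no loss in rate. We also obtain a chain rule for every additive divergence that obeys data processing on average. Examples show that the equality can fail for measures that are monotone only under deterministic LOCC and for channels with two senders, and that the regularization cannot always be omitted.
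\end{abstract}

\section{Introduction}

A sender and a receiver who use a quantum channel many times can let each transmission depend on everything that happened before it. Deciding how much this freedom is worth is a basic problem in quantum information theory. It arises in communication assisted by local operations and classical communication (LOCC), in secret key agreement, and in channel discrimination.

A general tool for this problem is amortization \cite{BHLS03,KW18}. Let $E$ be an entanglement measure. The entanglement and the amortized entanglement of a channel $\cN_{A\to B}$ are
\begin{align}
E(\cN)&=\sup_{\psi_{RA}}E(R;B)_{\cN(\psi)},\\
E_A(\cN)&=\sup_{\rho_{A'AB'}}\left[E(A';BB')_{\cN(\rho)}-E(A'A;B')_{\rho}\right],
\end{align}
where $\psi_{RA}$ is pure and the auxiliary systems have arbitrary finite dimension. An adaptive protocol with $k$ channel uses generates entanglement at most $kE_A(\cN)$. This bound is most useful when amortization collapses, meaning that $E_A(\cN)=E(\cN)$.

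Collapse is known for the squashed entanglement \cite{TGW14}, the max-relative entropy of entanglement \cite{CMH17}, the max-Rains relative entropy \cite{BW18}, and measures built from the geometric R\'enyi divergence \cite{FaF21}. Each proof exploits the form of the measure, through entropy inequalities, complex interpolation, semi-definite programming, or matrix means. Berta and Wilde \cite{BW18} end their discussion by listing the measures known to collapse and asking about others. Behind this lies a general question: which property of a measure and a channel decides whether amortization helps?

One obstruction is easy to see. Parallel channel uses can be carried out one after another, and so
\begin{equation}
E(\cN^{\otimes n})\leq nE_A(\cN). \label{eq:easy}
\end{equation}
Thus amortization helps whenever the entanglement of the channel is superadditive.

In this paper, we prove that for additive strong monotones there is no other obstruction. Here a strong monotone is a measure that does not increase on average under LOCC \cite{Vid00,Ple05}. For every such additive measure and every finite-dimensional channel $\cN_{A\to B}$,
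\begin{equation}
E_A(\cN)=\lim_{n\to\infty}\frac1nE(\cN^{\otimes n}). \label{eq:main}
\end{equation}
The same equality holds when $E$ is the regularization of any subadditive strong monotone. For these measures, amortization collapse is therefore equivalent to additivity on tensor powers of the channel.

The measure in \eqref{eq:main} may be discontinuous, so an approximate simulation of the channel is of no use in the proof. Monotonicity on average gives only a weak bound for unlikely outcomes, so an exact simulation that rarely succeeds is of no use either. Our main technical result is a simulation that is exact and almost always succeeds. For $m=n+\lceil n^{2/3}\ln n\rceil$ and a pure input $\Psi$ that depends only on $n$ and $\rho_A$, the conversion
\begin{equation}
\rho_{A'AB'}^{\otimes m}\otimes\cN^{\otimes m}(\Psi)\ \longrightarrow\ \left[\cN_{A\to B}(\rho_{A'AB'})\right]^{\otimes n} \label{eq:conversion}
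\end{equation}
can be performed without error, with heralded success probability tending to one. The sender makes one measurement and announces its outcome, and the parties then discard and reorder systems. The systems $A$ of $\rho^{\otimes m}$ never enter the channel. The protocol builds on port-based teleportation \cite{IH08,MSK21}. The closest earlier result is the approximate simulation of Singh and Wilde \cite{SW26}, which we discuss in Section~\ref{sec:prior}.

The conversion \eqref{eq:conversion} does not refer to any entanglement measure, and it has further applications. For any fixed adaptive protocol with $k$ channel uses, $n$ exact copies of the final state can be obtained from $kn+o(n)$ parallel uses, with vanishing probability of a heralded failure. If the channel is unknown, two batches of parallel uses suffice. We also obtain the analogue of \eqref{eq:main} for additive divergences that obey data processing on average. This includes the chain rules of \cite{FFRS20,FF21} as special cases.

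The paper proceeds as follows. Section~\ref{sec:background} fixes notation and assumptions. Section~\ref{sec:main} proves \eqref{eq:conversion} and \eqref{eq:main}. Section~\ref{sec:adaptive} treats adaptive protocols, and Section~\ref{sec:div} treats divergences. Section~\ref{sec:discussion} shows why the hypotheses are needed, proves that the exponent $2/3$ is optimal for protocols of our type, and compares with earlier work. Section~\ref{sec:conclusion} concludes.

\section{Background and notation}\label{sec:background}

All systems are finite-dimensional. Alice is the sender, Bob is the receiver, and $d=|A|\geq2$ is the input dimension of the channel.

For linear maps, $\cT\leq\cT'$ means that $\cT'-\cT$ is completely positive. This order is preserved under composition and tensor products with completely positive maps. With $|\Upsilon\rangle=\sum_i|i\rangle|i\rangle$, the Choi operator of $\cT$ is $J=(\id\otimes\cT)(|\Upsilon\rangle\langle\Upsilon|)$, and
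\begin{equation}
\cT(X)=\Tr_1\{J(X^{T}\otimes I)\}. \label{eq:choi}
\end{equation}
For $\tau\geq0$, let $\cR_\tau(X)=\Tr\{X\}\tau$. The Choi operator of this map is $I\otimes\tau$. If $\cK$ is completely positive and trace non-increasing, then $\cR_\tau\circ\cK\leq\cR_\tau$.

We consider functions $E$ from bipartite states to $[0,\infty)$, and the following two properties.
\begin{itemize}
\item[(M)] If an LOCC instrument turns $\rho$ into $\rho'$ with heralded probability $p$, then $E(\rho)\geq pE(\rho')$.
\item[(A)] $E(\rho\otimes\sigma)\leq E(\rho)+E(\sigma)$ and $E(\rho^{\otimes n})=nE(\rho)$ for all $\rho$, $\sigma$, and $n$.
\end{itemize}
A strong monotone satisfies $E(\rho)\geq\sum_xp_xE(\rho_x)$ for every LOCC instrument, which implies (M). An additive measure satisfies (A). The squashed entanglement \cite{CW04} and the logarithmic negativity \cite{Ple05} have both properties. Any measure with both properties vanishes on separable states, since it is constant on them by (M) and the constant is zero by (A).

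If $E$ satisfies (M) and is only subadditive, then
\begin{equation}
E^\infty(\rho)=\lim_{n\to\infty}\frac1nE(\rho^{\otimes n})\leq E(\rho)
\end{equation}
satisfies both (M) and (A). Property (A) is immediate. For (M), apply the instrument to each of $n$ copies of $\rho$. For any $\delta\in(0,p)$, this yields $\lfloor(p-\delta)n\rfloor$ copies of $\rho'$ with probability tending to one, so that $E^\infty(\rho)\geq(p-\delta)E^\infty(\rho')$.

We need an elementary form of tomography. Fix a finite, informationally complete measurement $\{\Lambda_z\}_z$ on $A$ whose elements are positive definite. There are Hermitian operators $H_z$ such that $\sum_z\Tr\{\Lambda_z\rho\}H_z=\rho$ for all states $\rho$. When $k$ systems are measured with outcomes $z_1,\ldots,z_k$, we call $\hat\sigma=\frac1k\sum_iH_{z_i}$ the estimate. For a product state $\rho_1\otimes\cdots\otimes\rho_k$, Hoeffding's inequality applied to the $d^2$ real coordinates gives
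\begin{equation}
\Pr\left\{\Big\Vert\hat\sigma-\frac1k\sum_i\rho_i\Big\Vert_\infty>\eta\right\}\leq2d^2e^{-ck\eta^2}, \label{eq:hoeffding}
\end{equation}
where $c>0$ depends only on the fixed measurement.

The density operators on $A$ form a convex set $\mathcal D$ of dimension $D=d^2-1$. Let $d\sigma$ be the Lebesgue measure on $\mathcal D$, normalized to one, and define
\begin{equation}
\zeta_k=\int_{\mathcal D}\sigma^{\otimes k}\,d\sigma,\qquad g_k=\binom{k+D}{D},\qquad \cS_k(X)=\frac1{k!}\sum_{\pi}U_\pi XU_\pi^\dag,
\end{equation}
where $U_\pi$ permutes $k$ copies of $A$. The state $\zeta_k$ is positive definite, and $\zeta_0=1$.

The next lemma expresses the known fact that $n$ systems can be teleported exactly through $n+r$ ports with probability $g_r/g_{n+r}$ \cite{SSMH17,MSK21}. Its case $r=0$ contains the de Finetti reduction of \cite{CKR09}. We give a direct proof of the form that we need.

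\begin{lemma}\label{lem:ports}
For all $n\geq1$ and $r\geq0$, the following inequality holds between maps with input $A^n$:
\begin{equation}
\cS_{n+r}(\,\cdot\,\otimes\zeta_r)\leq\frac{g_{n+r}}{g_r}\,\cR_{\zeta_{n+r}}. \label{eq:ports}
\end{equation}
In particular, $\cS_n\leq g_n\cR_{\zeta_n}$.
\end{lemma}

\begin{proof}
First let $n=1$. For $s\geq0$, put $\mu_s(Y)=(\det Y)^se^{-\Tr Y}$ and
\begin{equation}
W_k^{s}=\frac1{k!}\int_{Y>0}\mu_s(Y)\,Y^{\otimes k}\,dY,
\end{equation}
where $dY$ is the Lebesgue measure on Hermitian operators. In the coordinates $Y=t\sigma$ with $\sigma\in\mathcal D$, this measure is proportional to $t^D\,dt\,d\sigma$. Hence $W^0_k=C_0\,g_k\zeta_k$, with $C_0>0$ independent of $k$.

Let $s>0$ and $X>0$. The derivative of $\mu_s(Y)Y^{\otimes(r+1)}$ in the direction $X$ is
\begin{equation}
\mu_s(Y)\left[s\Tr\{Y^{-1}X\}Y^{\otimes(r+1)}-\Tr\{X\}Y^{\otimes(r+1)}+(r+1)\cS_{r+1}(X\otimes Y^{\otimes r})\right]. \label{eq:derivative}
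\end{equation}
Each line with direction $X$ meets the positive cone in a half-line, and $\mu_s(Y)Y^{\otimes(r+1)}$ vanishes at its endpoint and at infinity. So \eqref{eq:derivative} integrates to zero along each half-line. The last two terms are absolutely integrable over the cone and the first is positive semi-definite, so we may integrate over all the lines. The result is
\begin{equation}
\Tr\{X\}W^s_{r+1}-\cS_{r+1}(X\otimes W_r^s)=\frac{s}{(r+1)!}\int_{Y>0}\mu_s(Y)\Tr\{Y^{-1}X\}\,Y^{\otimes(r+1)}\,dY.
\end{equation}
By linearity this holds for all $X$. The right-hand side is completely positive as a function of $X$, because $Y^{-1}$ and $Y^{\otimes(r+1)}$ are positive. Letting $s\to0$ on the left-hand side proves \eqref{eq:ports} for $n=1$.

For $n>1$, write $\cS_{n+r}=\cS_{n+r}\circ(\id_{A^{n-1}}\otimes\cS_{r+1})$ and apply the case $n=1$ to the last input. This gives
\begin{equation}
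\cS_{n+r}(\,\cdot\,\otimes\zeta_r)\leq\frac{g_{r+1}}{g_r}\,\cS_{n+r}(\Tr_{A_n}\{\,\cdot\,\}\otimes\zeta_{r+1}),
\end{equation}
and the claim follows by induction on $n$.
\end{proof}

\section{Main technical result}\label{sec:main}

Throughout, we write
\begin{equation}
m=m(n)=n+r,\qquad r=\lceil n^{2/3}\ln n\rceil.
\end{equation}
The systems that Alice sends through the channel in advance are called ports and are denoted by $P\simeq A$. The following proposition is the precise form of \eqref{eq:conversion}.

\begin{proposition}\label{prop:exact}
There are constants $n_0$ and $C$, depending only on $d$, with the following property. For every $n\geq n_0$ and every state $\theta_A$, there exist a pure state $\Psi_{SP^m}$ and a measurement on $A^mS$. One outcome is called failure. Each other outcome specifies an ordered list of $n$ input positions and an ordered list of $n$ ports. Let $\rho_{RA}$ be any state, let $\cN_{A\to B}$ be any channel, and perform the measurement on
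\begin{equation}
\rho_{RA}^{\otimes m}\otimes\cN_{P\to B}^{\otimes m}(\Psi_{SP^m}).
\end{equation}
\begin{enumerate}
\item Conditioned on any outcome other than failure, the listed $R$ systems and the listed $B$ systems are exactly in the state $[\cN_{A\to B}(\rho_{RA})]^{\otimes n}$.
\item The probability of not failing depends on $\rho_{RA}$ and $\cN$ only through $\rho_A$, and it is strictly positive. If $\Vert\rho_A-\theta\Vert_\infty\leq n^{-1/3}$, then it is at least $1-C/\sqrt{\ln n}$.
\end{enumerate}
\end{proposition}

The idea is as follows. The success probability $g_r/g_m\approx(r/m)^D$ in Lemma~\ref{lem:ports} is small because $\zeta_m$ is spread over all average port states $\sigma$, whereas only those with $m\sigma\gtrsim n\theta$ can accommodate $n$ inputs in the state $\theta$. We concentrate the ports on this region. Doing so would spoil exactness on atypical inputs, and so Alice also tests a random sample of $r$ inputs. The remaining defect is smaller than any inverse power of $n$ for \emph{every} input. Because it is permutation invariant, it can be repaired exactly by adding a small multiple of $\zeta_m$ to the port state.

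\medskip

\begin{proof}
Set
\begin{equation}
\eta=n^{-1/3}\sqrt{\ln n},\qquad\beta=2d^2e^{-cr\eta^2}\leq2d^2e^{-c(\ln n)^2}.
\end{equation}
Thus $\beta$ vanishes faster than any inverse power of $n$.

\emph{Two tests.} Let $G$ be the measurement operator on $A^r$ for the event $\Vert\hat\sigma-\theta\Vert_\infty\leq2\eta$. By \eqref{eq:hoeffding}, every $\xi\in\mathcal D$ satisfies
\begin{align}
\Tr\{G\xi^{\otimes r}\}&\geq1-\beta&&\text{if }\Vert\xi-\theta\Vert_\infty\leq\eta, \label{eq:G-in}\\
\Tr\{G\xi^{\otimes r}\}&\leq\beta&&\text{if }\Vert\xi-\theta\Vert_\infty>3\eta. \label{eq:G-out}
\end{align}
For large $n$, the operator $G$ is a non-empty sum of positive definite operators, and so $G>0$.

Let $Q$ be the measurement operator on $P^m$ for the event $\hat\sigma\geq\frac nm\theta-4\eta I$, and let $\Pi$ be its spectral projection for the interval $[1/2,1]$. Then $\Pi$ is permutation invariant, $\Pi\leq2Q$, and $\Pi^\perp=I-\Pi\leq2(I-Q)$.

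Suppose that $\Vert\xi-\theta\Vert_\infty\leq3\eta$. For every $\sigma\in\mathcal D$, the average of the factors of $\xi^{\otimes n}\otimes\sigma^{\otimes r}$ is at least $\frac nm\theta-3\eta I$. Applying \eqref{eq:hoeffding} and integrating over $\sigma$, we find that
\begin{equation}
\Tr\{\Pi^\perp(\xi^{\otimes n}\otimes\zeta_r)\}\leq2\beta. \label{eq:Pi-in}
\end{equation}
In the other direction, \eqref{eq:hoeffding} gives $\Tr\{\Pi\sigma^{\otimes m}\}\leq2\beta$ unless $\sigma\geq\frac nm\theta-5\eta I$. The unit-trace Hermitian operators obeying this last inequality form a translate of $(r/m+5d\eta)\mathcal D$. Comparing volumes yields
\begin{equation}
\Tr\{\Pi\zeta_m\}\leq(r/m+5d\eta)^D+2\beta. \label{eq:volume}
\end{equation}

\emph{An exact inequality between maps.} Define a completely positive map from $A^m$ to $P^m$ by
\begin{equation}
\cT(X)=\cS_m\big(\Tr_{A^r}\{(I_{A^n}\otimes G)\,\cS_m(X)\}\otimes\zeta_r\big). \label{eq:T}
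\end{equation}
Let $\cT_0(X)=\Pi\cT(X)\Pi$ and $\cT_1(X)=\Pi^\perp\cT(X)\Pi^\perp$. Then
\begin{equation}
\cT\leq(1+1/n)\,\cT_0+(1+n)\,\cT_1, \label{eq:split}
\end{equation}
because the difference is $X\mapsto L\cT(X)L$ with $L=\Pi/\sqrt n-\sqrt n\,\Pi^\perp$.

The map $X\mapsto\Tr_{A^r}\{(I\otimes G)\cS_m(X)\}$ is completely positive and trace non-increasing. Lemma~\ref{lem:ports} therefore gives
\begin{equation}
\cT_0\leq\frac{g_m}{g_r}\,\cR_{\Pi\zeta_m\Pi}. \label{eq:T0}
\end{equation}
To bound $\cT_1$, observe that for every $\xi\in\mathcal D$,
\begin{equation}
\Tr\{\cT_1(\xi^{\otimes m})\}=\Tr\{G\xi^{\otimes r}\}\,\Tr\{\Pi^\perp(\xi^{\otimes n}\otimes\zeta_r)\}\leq2\beta.
\end{equation}
The inequality follows from \eqref{eq:Pi-in} if $\Vert\xi-\theta\Vert_\infty\leq3\eta$, and from \eqref{eq:G-out} otherwise. Hence $\Tr\{\cT_1(\zeta_m)\}\leq2\beta$. Since $\Pi$ is permutation invariant, two applications of $\cS_m\leq g_m\cR_{\zeta_m}$ give
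\begin{equation}
\cT_1=\cS_m\circ\cT_1\circ\cS_m\leq g_m^2\,\cR_{\zeta_m}\circ\cT_1\circ\cR_{\zeta_m}\leq2g_m^2\beta\,\cR_{\zeta_m}. \label{eq:T1}
\end{equation}
Combining \eqref{eq:split}, \eqref{eq:T0}, and \eqref{eq:T1}, we obtain
\begin{equation}
\cT\leq\cR_\Omega,\qquad\Omega=(1+1/n)\frac{g_m}{g_r}\,\Pi\zeta_m\Pi+2(1+n)g_m^2\beta\,\zeta_m>0. \label{eq:domination}
\end{equation}
Let $Z=\Tr\{\Omega\}$. From $g_m/g_r=\prod_{i=1}^D\frac{m+i}{r+i}\leq(m/r)^D$ and \eqref{eq:volume},
\begin{align}
Z&\leq(1+1/n)\left[(1+5d\eta m/r)^D+2g_m\beta\right]+2(1+n)g_m^2\beta\nonumber\\
&=1+O(1/\sqrt{\ln n}). \label{eq:Z}
\end{align}
The last step uses $\eta m/r\leq\eta+1/\sqrt{\ln n}$ and $g_m\leq(m+1)^D$. The implied constant depends only on $d$.

\emph{The protocol.} Put $\tau=\Omega/Z$ and $|\Psi\rangle_{SP^m}=(I_S\otimes\tau^{1/2})|\Upsilon\rangle_{SP^m}$. For permutations $\pi$ and $\kappa$ of $m$ elements, let $J_{\pi,\kappa}$ be the Choi operator of
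\begin{equation}
\cT_{\pi,\kappa}(X)=\frac{1}{Z(m!)^2}\,U_\kappa\big(\Tr_{A^r}\{(I\otimes G)U_\pi XU_\pi^\dag\}\otimes\zeta_r\big)U_\kappa^\dag.
\end{equation}
These maps are completely positive and sum to $\cT/Z$. By \eqref{eq:domination}, $\sum_{\pi,\kappa}J_{\pi,\kappa}\leq I\otimes\tau$. Identifying $S$ with $P^m$, we see that the operators
\begin{equation}
M_{\pi,\kappa}=\left[(I\otimes\tau^{-1/2})J_{\pi,\kappa}(I\otimes\tau^{-1/2})\right]^{T}
\end{equation}
on $A^mS$ are positive and sum to at most $I$. Complete them to a measurement by adding a failure outcome. The transpose trick and \eqref{eq:choi} give, for every $X$,
\begin{equation}
\Tr_{A^mS}\{M_{\pi,\kappa}(X_{A^m}\otimes\Psi_{SP^m})\}=\cT_{\pi,\kappa}(X).
\end{equation}

The channel $\cN^{\otimes m}$ acts on $P^m$, so it commutes with this measurement. It also commutes with permutations of the ports. On outcome $(\pi,\kappa)$, apply $U_\pi$ to $R^m$ and $U_\kappa^\dag$ to $B^m$. Since $\rho_{RA}^{\otimes m}$ is permutation invariant, the resulting unnormalized state is
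\begin{equation}
\frac1{Z(m!)^2}\,[\cN(\rho_{RA})]^{\otimes n}\otimes\Tr_{A^r}\{G\rho_{RA}^{\otimes r}\}\otimes\cN^{\otimes r}(\zeta_r).
\end{equation}
Keeping the first $n$ systems of each kind proves the first assertion. The total probability of these outcomes is $\Tr\{G\rho_A^{\otimes r}\}/Z$. The second assertion now follows from $G>0$, \eqref{eq:G-in}, and \eqref{eq:Z}.
\end{proof}

Our main theorem is a short consequence of Proposition~\ref{prop:exact}.

\begin{theorem}\label{thm:main}
Let $E$ satisfy (M) and (A). For example, $E$ may be any additive strong monotone, or the regularization of any subadditive strong monotone. Then every finite-dimensional channel $\cN_{A\to B}$ satisfies
\begin{equation}
E_A(\cN)=\lim_{\ell\to\infty}\frac1\ell E(\cN^{\otimes\ell})=\sup_{\ell}\frac1\ell E(\cN^{\otimes\ell}).
\end{equation}
\end{theorem}

\begin{proof}
An input to $\cN^{\otimes\ell}$ is held entirely by Alice and has zero entanglement. Each of the $\ell$ transmissions increases $E$ by at most $E_A(\cN)$. This proves \eqref{eq:easy}.

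For the converse, fix $\rho_{A'AB'}$ and let $\omega_{A'BB'}=\cN(\rho)$. Apply Proposition~\ref{prop:exact} with $R=A'B'$ and $\theta=\rho_A$. Alice holds $A^mS$, and each party can reorder and discard their own systems. So \eqref{eq:conversion} is achieved by one-way LOCC with some probability $p_n\to1$. It follows that
\begin{equation}
p_n\,nE(\omega)=p_nE(\omega^{\otimes n})\leq E\big(\rho^{\otimes m}\otimes\cN^{\otimes m}(\Psi)\big)\leq mE(\rho)+E(\cN^{\otimes m}). \label{eq:chain}
\end{equation}
The first inequality is (M), and the other two steps use (A).

Given a large $\ell$, take the largest $n$ with $m(n)\leq\ell$. Then $n/\ell\to1$ and $m/\ell\to1$. Also $E(\cN^{\otimes m})\leq E(\cN^{\otimes\ell})$, since Bob can discard outputs. Dividing \eqref{eq:chain} by $\ell$ gives
\begin{equation}
E(\omega)-E(\rho)\leq\liminf_{\ell\to\infty}\frac1\ell E(\cN^{\otimes\ell}).
\end{equation}
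Taking the supremum over $\rho$ and using \eqref{eq:easy} completes the proof.
\end{proof}

\begin{corollary}\label{cor:collapse}
If $E$ satisfies (M) and (A), then the following are equivalent for a channel $\cN_{A\to B}$:
\begin{enumerate}
\item $E_A(\cN)=E(\cN)$;
\item $E(\cN^{\otimes n})=nE(\cN)$ for all $n$;
\item $E(\cN^{\otimes n})\leq nE(\cN)+o(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Tensor-power inputs give $E(\cN^{\otimes n})\geq nE(\cN)$, so the first statement implies the second by \eqref{eq:easy}. The second implies the third, and the third implies the first by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:rains}
\upshape
We illustrate this with the measures of \cite{BW18}. Let $\operatorname{PPT}'$ be the set of operators $\sigma\geq0$ whose partial transpose satisfies $\Vert T_B(\sigma)\Vert_1\leq1$. The measures $R$ and $R_{\max}$ are the minimal relative entropy and max-relative entropy from a state to this set. Both are strong monotones. Indeed, for an LOCC instrument $\{\cK_x\}_x$, the numbers $q_x=\Vert T_B(\cK_x(\sigma))\Vert_1$ sum to at most one and $\sigma_x=\cK_x(\sigma)/q_x$ lies in $\operatorname{PPT}'$. Either divergence $\bD$ then obeys $\bD(\rho\Vert\sigma)\geq\sum_xp_x[\bD(\rho_x\Vert\sigma_x)+\log_2(p_x/q_x)]$.

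The measure $R_{\max}$ is additive on states \cite{WD16} and on channels \cite{WFD19}. Corollary~\ref{cor:collapse} thus recovers the main theorem of \cite{BW18}. The measure $R$ is subadditive, and $\limsup_n\frac1nR(\cN^{\otimes n})\leq R(\cN)$ by \cite{TWW17}. Theorem~\ref{thm:main} thus gives $(R^\infty)_A(\cN)\leq R(\cN)$. It does not apply to the amortization of the unregularized measure $R$.
\end{remark}

\section{Application to adaptive protocols}\label{sec:adaptive}

The output of Proposition~\ref{prop:exact} is an exact tensor power, so it can serve as the input of another application of the proposition. In this way we can parallelize entire protocols.

\subsection{Protocols assisted by LOCC or PPT-preserving channels}

An LOCC-assisted protocol with $k$ channel uses starts from a separable state $\rho^{(1)}_{A_1'A_1B_1'}$. For $i=1,\ldots,k$, Alice sends $A_i$ through $\cN$, and the parties apply an LOCC channel $\mathcal L^{(i)}$:
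\begin{equation}
\rho^{(i+1)}=\mathcal L^{(i)}\big(\cN_{A_i\to B_i}(\rho^{(i)})\big). \label{eq:protocol}
\end{equation}
The final state is $\omega=\rho^{(k+1)}$. All classical records are included in these states. In a PPT-P-assisted protocol, the initial state has a positive partial transpose (PPT) and the $\mathcal L^{(i)}$ are PPT-preserving channels, as in \cite{BW18}.

\begin{theorem}\label{thm:parallel}
Let $\omega$ be the final state of a fixed LOCC-assisted protocol with $k$ uses of $\cN$. There are pure inputs $\Psi$ to $\ell=kn+o(n)$ parallel uses such that LOCC converts $\cN^{\otimes\ell}(\Psi)$ exactly into $\omega^{\otimes n}$, with heralded success probability tending to one as $n\to\infty$. The same holds with PPT-P in place of LOCC.
\end{theorem}

\begin{proof}
Set $n_{k+1}=n$ and $n_i=m(n_{i+1})$ for $i=k,\ldots,1$. Since $k$ is fixed, $n_i=n+o(n)$. Let $\Psi_i$ be the state on $n_i$ ports given by Proposition~\ref{prop:exact} for $n_{i+1}$ outputs and $\theta=\rho^{(i)}_{A_i}$. Alice first sends all the ports of $\Psi=\Psi_1\otimes\cdots\otimes\Psi_k$ through the channel.

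The parties then prepare $n_1$ copies of $\rho^{(1)}$. At stage $i$, they use $\cN^{\otimes n_i}(\Psi_i)$ to convert $n_i$ copies of $\rho^{(i)}$ into $n_{i+1}$ copies of $\cN(\rho^{(i)})$, and they apply $\mathcal L^{(i)}$ to each copy. Some stage fails with probability at most $kC/\sqrt{\ln n}$. Otherwise the final state is $\omega^{\otimes n}$.
\end{proof}

Applying (M) to this conversion gives a bound that requires no additivity assumption.

\begin{corollary}
If $E$ satisfies (M) and $\omega$ is generated by an LOCC-assisted protocol with $k$ uses of $\cN$, then
\begin{equation}
\limsup_{n\to\infty}\frac1nE(\omega^{\otimes n})\leq k\,\limsup_{\ell\to\infty}\frac1\ell E(\cN^{\otimes\ell}).
\end{equation}
\end{corollary}

\begin{remark}
\upshape
Theorem~\ref{thm:parallel} covers tasks that tolerate a variable yield but no error. For example, the supremum of the expected number of perfect Bell pairs per channel use is the same for adaptive and parallel protocols. Also, the proofs use only that one party holds the whole input of each channel use. Theorem~\ref{thm:parallel} therefore holds for any number of parties connected by point-to-point or broadcast channels.
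\end{remark}

\subsection{Two parallel batches suffice for an unknown channel}

Now let the initial state and the maps $\mathcal L^{(i)}$ in \eqref{eq:protocol} be arbitrary, and let $\cN$ be unknown. This describes a general quantum algorithm that makes $k$ calls to a channel. We write $\omega(\cN)$ for its output.

\begin{theorem}
Fix such an algorithm and the dimensions of $A$ and $B$. For each $n$, there is an algorithm that makes $kn+o(n)$ calls in two parallel batches and, for every channel $\cN_{A\to B}$, either reports failure or outputs exactly $\omega(\cN)^{\otimes n}$. Its failure probability tends to zero as $n\to\infty$, uniformly in $\cN$.
\end{theorem}

\begin{proof}
Use the first batch to prepare $\lceil n^{3/4}\rceil$ copies of the normalized Choi state. Perform tomography, and choose a channel $\hat\cN$ whose Choi state is closest to the estimate. By \eqref{eq:hoeffding} in dimension $|A||B|$, we have $\Vert\cN-\hat\cN\Vert_\Diamond=O(n^{-3/8}\ln n)$ with probability tending to one, uniformly in $\cN$.

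Let $\theta_i(\cN)$ be the reduced state of the $i$th input in the original algorithm. Replacing the calls one at a time shows that $\Vert\theta_i(\cN)-\theta_i(\hat\cN)\Vert_1\leq k\Vert\cN-\hat\cN\Vert_\Diamond$, which is $o(n^{-1/3})$ on the event above. For the second batch, follow the proof of Theorem~\ref{thm:parallel} with $\theta=\theta_i(\hat\cN)$ at stage $i$. The second assertion of Proposition~\ref{prop:exact} bounds the failure probability. The first assertion guarantees an exact output upon success, even when the estimate is wrong.
\end{proof}

The possibility of failure cannot be removed, because there are pairs of channels that can be distinguished with certainty adaptively but not in parallel \cite{HHLW10}; at least, this rules out a deterministic version with a single batch. Section~\ref{sec:examples} rules out a deterministic version of Proposition~\ref{prop:exact} itself. We make no claim about deterministic versions with two batches.

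\section{Amortization equals regularization for additive divergences that are monotone on average}\label{sec:div}

The measurement in Proposition~\ref{prop:exact} is independent of the channel and is exact for every input state. We can therefore run it under two hypotheses at once.

Let $\bD$ be a function from pairs of states to $[0,\infty]$ that is additive under tensor products and satisfies $\bD(\rho\Vert\rho)=0$. We say that $\bD$ obeys data processing on average if
\begin{equation}
\bD(\rho\Vert\sigma)\geq p\,\bD\big(\cK(\rho)/p\,\Vert\,\cK(\sigma)/q\big) \label{eq:selective}
\end{equation}
for every completely positive, trace non-increasing map $\cK$ with $p=\Tr\{\cK(\rho)\}>0$ and $q=\Tr\{\cK(\sigma)\}>0$. Following \cite{WBHK20}, define
\begin{align}
\bD(\cN\Vert\cM)&=\sup_{\psi_{RA}}\bD(\cN(\psi)\Vert\cM(\psi)),\\
\bD_A(\cN\Vert\cM)&=\sup_{\rho_{RA},\sigma_{RA}}\left[\bD(\cN(\rho)\Vert\cM(\sigma))-\bD(\rho\Vert\sigma)\right],
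\end{align}
where the second supremum is over pairs with $\bD(\rho\Vert\sigma)<\infty$.

\begin{theorem}\label{thm:div}
Let $\bD$ be as above and obey \eqref{eq:selective}. Then all finite-dimensional channels $\cN_{A\to B}$ and $\cM_{A\to B}$ satisfy
\begin{equation}
\bD_A(\cN\Vert\cM)=\lim_{\ell\to\infty}\frac1\ell\bD(\cN^{\otimes\ell}\Vert\cM^{\otimes\ell}).
\end{equation}
\end{theorem}

\begin{proof}
Applying the channels one at a time gives $\bD(\cN^{\otimes\ell}\Vert\cM^{\otimes\ell})\leq\ell\,\bD_A(\cN\Vert\cM)$.

For the converse, fix $\rho_{RA}$ and $\sigma_{RA}$ with finite divergence. Let $\cK$ be the successful branch of the protocol in Proposition~\ref{prop:exact} for $\theta=\rho_A$, including the selection of the listed systems. Then
\begin{equation}
\cK\big(\rho^{\otimes m}\otimes\cN^{\otimes m}(\Psi)\big)=p_n\,\cN(\rho)^{\otimes n},\qquad
\cK\big(\sigma^{\otimes m}\otimes\cM^{\otimes m}(\Psi)\big)=q_n\,\cM(\sigma)^{\otimes n},
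\end{equation}
with $p_n\to1$ and $q_n>0$. Additivity and \eqref{eq:selective} imply that
\begin{equation}
p_n\,n\,\bD(\cN(\rho)\Vert\cM(\sigma))\leq m\,\bD(\rho\Vert\sigma)+\bD(\cN^{\otimes m}\Vert\cM^{\otimes m}).
\end{equation}
We now take limits as in the proof of Theorem~\ref{thm:main}.
\end{proof}

The quantum relative entropy obeys \eqref{eq:selective}. To see this, complete $\cK$ to a channel by adding an orthogonal failure symbol, and apply data processing. The same argument works for every R\'enyi divergence $\frac1{\alpha-1}\log_2Q$ with $\alpha>1$ that obeys data processing, provided that $Q$ is additive on direct sums and $Q(p\rho\Vert q\sigma)=p^\alpha q^{1-\alpha}Q(\rho\Vert\sigma)$. If $Q'$ denotes the value on the conditional states, then
\begin{equation}
\log_2Q\geq\log_2\left[p^\alpha q^{1-\alpha}Q'+(1-p)^\alpha(1-q)^{1-\alpha}\right]\geq p\log_2Q'.
\end{equation}
The second inequality uses concavity of the logarithm and non-negativity of the binary relative entropy.

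Theorem~\ref{thm:div} thus contains the chain rules for channels proved in \cite{FFRS20} for the relative entropy and in \cite{FF21} for the sandwiched R\'enyi divergence. It also covers the Petz divergence for $1<\alpha\leq2$, and more generally every $\alpha$-$z$ divergence with $\alpha>1$ in the data-processing range $\max\{\alpha/2,\alpha-1\}\leq z\leq\alpha$ \cite{Zha20}.

\section{On the hypotheses, the overhead, and earlier work}\label{sec:discussion}

\subsection{Three examples}\label{sec:examples}

The first two examples use the channel
\begin{equation}
\cN(X)=\sum_{x=0}^1K_xXK_x^\dag\otimes|x\rangle\langle x|,\qquad K_0=\tfrac1{\sqrt2}|0\rangle\langle0|,\quad K_1=\tfrac1{\sqrt2}|0\rangle\langle0|+|1\rangle\langle1|, \label{eq:example}
\end{equation}
where Bob receives both output systems. On a pure input, any tensor power of this channel produces a flagged state $\sum_xp_x\phi_x\otimes|x\rangle\langle x|$, with each $\phi_x$ pure.

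\paragraph{Deterministic monotonicity is not enough.}
The min-Rains relative entropy is
\begin{equation}
R_{\min}(\rho)=-\log_2\max_{\sigma\in\operatorname{PPT}'}\Tr\{\Pi_\rho\sigma\},
\end{equation}
where $\Pi_\rho$ is the support projection. It is additive \cite{WD17}, and by data processing it does not increase under LOCC channels. In contrast to $R_{\max}$, it is enhanced by amortization.

\begin{proposition}
The channel in \eqref{eq:example} satisfies $R_{\min}(\cN^{\otimes n})=0$ for all $n$, whereas $R_{\min,A}(\cN)\geq\log_2(4/3)$.
\end{proposition}

\begin{proof}
For a flagged state, let $\lambda$ be the largest squared Schmidt coefficient among the $\phi_x$ with $p_x>0$. Then $\Tr\{\Pi_\rho\sigma\}\leq\Vert T_B(\Pi_\rho)\Vert_\infty=\lambda$ for all $\sigma\in\operatorname{PPT}'$, and a product state attains equality. Hence $R_{\min}=-\log_2\lambda$.

Consider an input $\sum_{y\in\{0,1\}^n}|v_y\rangle_R|y\rangle_{A^n}$. Among the strings with $v_y\neq0$, let $z$ have the most zeros. The operator $K_{z_1}\otimes\cdots\otimes K_{z_n}$ annihilates every term except $y=z$. The outcome $z$ therefore occurs with positive probability and leaves a product state, which proves the first claim.

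For the second claim, take the input $(|000\rangle+|110\rangle+|201\rangle)_{A'AB'}/\sqrt3$. It has $\lambda=2/3$ across the cut $A'A:B'$. After the channel, the squared Schmidt coefficients across $A':BB'$ are $(1/2,1/2)$ for $x=0$ and $(1/4,1/2,1/4)$ for $x=1$. So $R_{\min}$ increases from $\log_2(3/2)$ to $1$.
\end{proof}

It follows that \eqref{eq:conversion} cannot in general be achieved with certainty when $m=n+o(n)$, since \eqref{eq:chain} would then hold for $R_{\min}$.

\paragraph{The regularization cannot always be omitted.}
Let $F$ be the convex roof of the pure-state function $H_{1/2}(\phi)=2\log_2\Tr\sqrt{\phi_B}$. This function is concave in $\phi_B$, so $F$ is a strong monotone \cite{Vid00}. Product decompositions show that $F$ is subadditive. Thus $E=F^\infty$ satisfies (M) and (A).

\begin{proposition}
For $E=F^\infty$, the channel in \eqref{eq:example} satisfies $E(\cN)<\log_2(1+1/\sqrt2)\leq E_A(\cN)$.
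\end{proposition}

\begin{proof}
On a flagged state, $F=\sum_xp_xH_{1/2}(\phi_x)$. One inequality is the definition of the convex roof, and the other holds because Bob can measure $x$. Tensor powers of flagged states are flagged, so $E$ is given by the same formula.

For a pure input with marginal $\theta$, this formula equals $p_1\log_2(1+\sqrt{2\det\theta}/p_1)$. It vanishes if $\det\theta=0$. Otherwise $p_1<1$, and it is strictly smaller than $\log_2(1+\sqrt{2\det\theta})\leq\log_2(1+1/\sqrt2)$. Compactness gives the first inequality.

For the second, let $\Phi_L$ be maximally entangled of Schmidt rank $L$, and consider
\begin{equation}
\sqrt{1-\varepsilon}\,|\ast\rangle_{A'}|a\rangle_A|\ast\rangle_{B'}+\sqrt\varepsilon\,|\Phi_2\rangle_{A_1'A}|\Phi_L\rangle_{A_2'B'}.
\end{equation}
Here $A'$ is $A_1'A_2'$ enlarged by one dimension, and each vector $|\ast\rangle$ is orthogonal to the local support of the second term. As $L\to\infty$, the input has entanglement $\log_2(\varepsilon L)+o(1)$. The state for outcome $x$ has entanglement $\log_2(\varepsilon Lw_x/p_x)+o(1)$, where $w_x=\Vert K_x\Vert_1^2/2$. The gain therefore tends to $\sum_xp_x\log_2(w_x/p_x)$.

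As $\varepsilon\to0$, we have $p_x\to\Vert K_x|a\rangle\Vert^2$. Since $w_0=1/4$ and $w_0+w_1=1+1/\sqrt2$, we can choose $|a\rangle$ so that these limits equal $w_x/(w_0+w_1)$. The gain then tends to $\log_2(1+1/\sqrt2)$.
\end{proof}

This example also shows that $\Psi$ in \eqref{eq:conversion} cannot in general be a product over the channel uses, whatever LOCC protocol follows. If it could, then \eqref{eq:chain} would give $E_A(\cN)\leq E(\cN)$.

\paragraph{The equality can fail with two senders.}
Consider a channel that takes one qubit from each party. It measures both qubits in the Pauli $X$ basis or both in the Pauli $Z$ basis, with equal probability. It hands out five Bell pairs if the results agree, and a product state otherwise. Let $E$ be the squashed entanglement. A Bell pair always passes the test, so the amortized entanglement is at least $4$.

For $n$ parallel uses on a state that is product between Alice and Bob, each test is passed with probability at most $3/4$. The tests are LOCC, so any local reference systems remain separable given the results. By convexity, the output has squashed entanglement at most $15n/4<4n$.

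\subsection{The exponent $2/3$ is optimal for port selection}

Up to the logarithmic factor, the overhead in Proposition~\ref{prop:exact} cannot be reduced by any protocol of the same form.

\begin{proposition}
Let $\cN$ be the qubit identity channel, let $\rho_{RA}$ be a Bell pair, and let $m=n+r$ with $1\leq r\leq n^{2/3}$. Take any state $\Psi_{SP^m}$ and any measurement on $A^mS$ whose successful outcomes select systems that are exactly in the state $\rho^{\otimes n}$, as in Proposition~\ref{prop:exact}. Then the success probability $p$ satisfies $p^2\leq36\sqrt{2r}\,n^{-1/3}$. In particular, $p\to0$ if $r=o(n^{2/3})$.
\end{proposition}

\begin{proof}
Each successful outcome $y$ induces a completely positive map $\cT_y$ from $A^m$ to $P^m$, and $\sum_y\cT_y\leq\cR_\tau$ for $\tau=\Psi_{P^m}$. The Choi operator of $\cT_y$ is proportional to the conditional state of $R^mP^m$. The selected part of this state is pure, so $\cT_y=\id^{\otimes n}\otimes\mathcal G_y$ up to the order of the systems, with $\mathcal G_y$ completely positive.

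Let $\theta_u=\frac12\operatorname{diag}(1+u,1-u)$. The success probability on the input $\theta_u^{\otimes m}$ has the form
\begin{equation}
p(u)=\sum_{j=0}^rc_j(1+u)^j(1-u)^{r-j},\qquad c_j\geq0,\qquad p(0)=p.
\end{equation}
The Cauchy--Schwarz inequality gives $p(u)p(-u)\geq p^2(1-u^2)^r$. Since $p(-u)\leq1$, we get $p(u)\geq p^2/2$ for $0\leq u\leq1/\sqrt{2r}$.

Measure all the ports in the computational basis. On the input $\theta_u^{\otimes m}$ and conditioned on success, Chebyshev's inequality shows that the number of zeros lies within $2n^{2/3}$ of $n(1+u)/2$ with probability at least $1/2$. Since $\sum_y\cT_y(\theta_u^{\otimes m})\leq\tau$, the state $\tau$ assigns probability at least $p^2/4$ to this interval. The intervals are disjoint when $u$ runs over the multiples of $9n^{-1/3}$, and at least $n^{1/3}/(9\sqrt{2r})$ such multiples lie in $[0,1/\sqrt{2r}]$. Their probabilities sum to at most one, which proves the bound.
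\end{proof}

\subsection{Relation to earlier work}\label{sec:prior}

Singh and Wilde \cite{SW26} recently proved that the two-way assisted quantum and secret-key capacities can be approached with independent, identical inputs and no adaptivity. They group a given transmission across independent runs of a protocol, an idea that they credit to Pirandola (see, e.g., \cite{Pir26}, which bounds the increase of the regularized relative entropy of entanglement for amplitude damping). They then simulate this transmission by selecting ports, with an error that vanishes on each output separately. This suffices for distillable entanglement because that measure is strongly superadditive and lower semicontinuous. They also show that $n$ qubits can be teleported by port selection, with joint entanglement fidelity tending to one, if and only if the number of extra ports grows faster than $\sqrt n$.

Our protocol shares with theirs the grouping of runs, the use of extra ports with fluctuating composition, and the construction of Alice's measurement from the states it should produce. The new feature is that the whole output is exact while the success probability tends to one. This is what removes every continuity assumption from Theorem~\ref{thm:main}. The two preceding subsections show that exactness has a price: the channel inputs must be entangled, and the overhead for port selection is of order at least $n^{2/3}$. For the capacities with vanishing error, the result of \cite{SW26} is stronger than ours, because it needs only product inputs.

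Exact multi-port teleportation of an arbitrary input was optimized in \cite{MSK21}. Its success probability $g_r/g_{n+r}$ tends to zero whenever $r=o(n)$. Such a probability would be enough for measures that increase by at most $O(\log(1/p))$ under postselection, such as $R_{\max}$, and for R\'enyi divergences with $\alpha>1$. It is not enough under (M) or \eqref{eq:selective} alone. Proposition~\ref{prop:exact} avoids this limitation because Alice knows the reduced input state and may give up some of the input copies.

Finally, Kaur and Wilde \cite{KW18} showed that amortized entanglement is subadditive, so that amortization collapse implies subadditivity of a channel's entanglement. Corollary~\ref{cor:collapse} supplies the converse for measures satisfying (M) and (A).

\section{Conclusion}\label{sec:conclusion}

We have shown that, for finite-dimensional point-to-point channels and additive strong monotones, entanglement shared with the receiver is worth exactly as much as entanglement among the inputs of parallel channel uses. For such measures, proving an amortization collapse and proving additivity on tensor powers of the channel are the same problem. The reason is operational: the action of a channel on many copies of a state can be reproduced exactly, at rate one and with high probability, from channel uses made beforehand. The same protocol parallelizes repeated adaptive protocols and proves chain rules for divergences.

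Our constants depend on the input dimension, and it would be useful to know whether exact simulation at rate one extends to infinite-dimensional inputs under an energy constraint. It also remains to characterize the amortized value of measures such as $R_{\min}$, which are monotone only under deterministic operations.

\end{document}
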